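# Optimal Convergence Exponents of the Smoothing Gradient Method with Predetermined Stepsizes and Smoothing Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the smoothing gradient method, the forward Euler scheme of the smoothing gradient flow, can converge when its nonnegative stepsizes and its smoothing parameters are chosen freely in advance. The error is the objective gap of the last iterate, in the worst case over convex problems, smooth approximations with given parameters, and dimensions. Let $p=\log_2(1+\sqrt2)$. The optimal exponent is $p/2=0.6357\ldots$ if the number $n$ of iterations is known, and $p/(1+p)=0.5597\ldots$ if one schedule must serve every $n$. The analysis of Toyoda, Nishioka, and Tanaka gives $1/2$. The upper bounds adapt the silver stepsizes. The lower bounds match them up to a factor $n^{\varepsilon}$ and allow non-monotone smoothing parameters. They rest on a new form of the lower bound for smooth gradient descent, in which no iterate has an objective gap larger than $\mathcal O(n^\varepsilon)$ times the final one.

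## 1. Introduction

Smoothing makes gradient methods available for a non-differentiable convex function, at the price of a parameter $\mu$ that trades accuracy against smoothness [1, 2, 3]. With momentum, the resulting methods have error $1/k$ up to logarithmic factors [1, 4, 5].

Toyoda, Nishioka, and Tanaka [6] study the method without momentum as the forward Euler scheme of a gradient flow. A rate in continuous time can be changed at will by rescaling time [7], so they measure it against the number of Euler steps. They tie the stepsize to the smoothing parameter by $s_k=1/L_k$, where $L_k$ is the current smoothness constant, and obtain $\mathcal O(k^{-1/2}\log k)$. They also argue that more accurate integration should not improve this rate. The exponent $1/2$ is that of the subgradient method. This leaves open what the scheme can achieve when $s_k$ and $\mu_k$ are designed independently.

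For one fixed smooth convex function, the corresponding question is settled. The silver stepsizes of Altschuler and Parrilo [8] attain the exponent $p=\log_2(1+\sqrt2)$ for a known number of iterations; see also [9, 10]. Zhang, Lee, Du, and Chen [11] attain $2p/(1+p)$ at every iteration. Following Ma and Chen [12], Ye and Liu [13] prove that both exponents are optimal. Jeong and Hong [14] sharpen the first lower bound to a constant factor and allow negative steps.

These lower bounds do not transfer directly to smoothing. The non-differentiable term must lie within $\mathcal O(\mu)$ of an $\mathcal O(1/\mu)$-smooth function for *every* $\mu$, which excludes even a quadratic. Moreover, a schedule may mix many values of $\mu$, and each step sees only the curvature that its own $\mu_k$ permits. Both difficulties disappear if the objective values along the whole hard trajectory are nearly as small as the final error. The results in [12, 13, 14] give no such control.

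This paper makes three contributions. All concern predetermined nonnegative stepsizes and convex problems of unrestricted dimension, and $\varepsilon>0$ is arbitrary.

1. For a known number $n$ of iterations, the best worst-case error lies between $cn^{-p/2-\varepsilon}$ and $Cn^{-p/2}$. The optimal error under a restriction $s_kL_k\le B$ is determined to the same accuracy (Theorems 1 and 3).
2. One schedule with decreasing smoothing parameters has error $\mathcal O(k^{-p/(1+p)}\log k)$ at every iteration $k$, and no schedule has a larger exponent (Theorems 1 and 3).
3. For smooth gradient descent, the lower bound with exponent $p+\varepsilon$ is shown to hold on functions whose objective gap never exceeds $\mathcal O(n^\varepsilon)$ times its final value (Theorem 2).

The upper bound in item 1 combines [8] with fixed smoothing, and that in item 2 adapts [11]. The main new results are the lower bounds.

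## 2. Notations

- Norms and inner products are Euclidean, and $(a)_+=\max\{a,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz continuous.
- The following constants and function are used throughout:
$$\rho=1+\sqrt2,\qquad p=\log_2\rho,\qquad \gamma=\frac{p}{1+p},\qquad V(n,B)=\min\{n^p,\;nB^{1-1/p}\}.$$
In particular, $\rho^2=2\rho+1$ and $V(n,\infty)=n^p$.
- The positive constants $c$ and $C$ may change from line to line. They, and the constants in $\mathcal O$ and $\Theta$, depend only on $\varepsilon$ and on the parameters $L,\alpha,\beta,R$ introduced below.

## 3. Problem Formulation

The class of approximations is that of [6].

**Definition 1.** Let $h$ be a real-valued convex function on a Euclidean space. A function $\widetilde h$ is a *Lipschitz continuous smooth approximation* of $h$ with parameters $(\alpha,\beta)$ if, for all $x$ and $\mu>0$:

1. $\widetilde h(\cdot,\mu)$ is convex and $(\alpha/\mu)$-smooth;
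2. $\widetilde h(x,\mu)\le h(x)\le\widetilde h(x,\mu)+\beta\mu$;
3. $-\beta\le\nabla_\mu\widetilde h(x,\mu)\le0$.

**Example 1.** Let $g$ be convex and $G$-Lipschitz continuous. Its Moreau envelope
$$g_\mu(x)=\min_z\Big\{g(z)+\frac{\alpha}{2\mu}\|x-z\|^2\Big\}$$
satisfies $\nabla_\mu g_\mu=-\|\nabla_xg_\mu\|^2/(2\alpha)$. It is an approximation with parameters $(\alpha,G^2/(2\alpha))$; see [3, Section 10.8]. If $g\ge0$, then $g_\mu$ and its gradient vanish wherever $g$ does.

Fix $L\ge0$ and $\alpha,\beta,R>0$. The problem is to minimize $F=f+h$ under the following assumptions:

- $f$ is convex and $L$-smooth;
- an approximation $\widetilde h$ of $h$ as in Definition 1 is given;
- $F$ has a minimizer $x^*$ with $\|x^{(0)}-x^*\|\le R$.

Write $\widetilde F=f+\widetilde h$ and $F^*=F(x^*)$. The smoothing gradient flow is $\dot x(t)=-\nabla_x\widetilde F(x(t),\mu(t))$. Its forward Euler scheme is
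$$x^{(k+1)}=x^{(k)}-s_k\nabla_x\widetilde F(x^{(k)},\mu_k),\qquad t_{k+1}=t_k+s_k.\tag{1}$$

**Definition 2.** A *schedule* is a sequence $(s_k,\mu_k)_{k\ge0}$ with $s_k\ge0$ and $\mu_k>0$, fixed independently of the problem instance. Put $L_k=L+\alpha/\mu_k$. The *worst-case error* $E_k$ of the schedule is the supremum of $F(x^{(k)})-F^*$ over all finite dimensions and all $(f,h,\widetilde h,x^{(0)})$ satisfying the assumptions above.

## 4. Main Results: Upper and Lower Bounds

### 4.1. Upper Bounds

The silver blocks [8] are the stepsize sequences
$$H_0=(\,),\qquad H_{d+1}=(H_d,\;1+\rho^{d-1},\;H_d).$$
The block $H_d$ has $2^d-1$ entries, with sum $\rho^d-1$.

Let $\varphi$ be convex and $1$-smooth. Put $z^+=z-\nabla\varphi(z)$ and $\varphi^+(z)=\varphi(z)-\frac12\|\nabla\varphi(z)\|^2$. The standard inequality for such functions [3, Theorem 5.8] can be written as
$$\varphi^+(z)\ge l_x(z^+),\qquad l_x(w):=\varphi^+(x)+\langle\nabla\varphi(x),w-x^+\rangle.\tag{2}$$

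The next lemma is known [9, 10, 11]. A proof is included because $\widetilde F(\cdot,\mu)$ need not have a minimizer.

**Lemma 1.** Suppose gradient descent on $\varphi$ with stepsizes $H_d$ leads from $x$ to $x'$. Put $r=\rho^d$ and $g'=\nabla\varphi(x')$. For every $z$,
$$(r-1)\big(\varphi(x')-\varphi^+(z)\big)+\tfrac{r(r-1)}2\|g'\|^2+\tfrac12\|x'-z^+\|^2\le\tfrac12\|x-z^+\|^2,\tag{3}$$
$$r\big(\varphi^+(x')-\varphi^+(z)\big)+\tfrac{r^2}2\|g'\|^2+\tfrac12\|x'^+-z^+\|^2\le\tfrac12\|x-z^+\|^2.\tag{4}$$

*Proof.* Let $a_i$ be the stepsize used at the iterate $x_i$. The quantity
$$\mathcal E=\sum_ia_il_{x_i}(w)-(r-1)\varphi^+(x')-\tfrac{r^2-1}2\|g'\|^2+\tfrac12\|x-w\|^2-\tfrac12\|x'-w\|^2$$
does not depend on $w$. If $\mathcal E\ge0$, then (3) follows from (2) with $w=z^+$. Adding $l_{x'}(z^+)\le\varphi^+(z)$ to (3) gives (4).

The inequality $\mathcal E\ge0$ is proved by induction; for $d=0$, $\mathcal E=0$. Consider $H_{d+1}$, with $r=\rho^d$ and $a=r/\rho$. Let its two copies of $H_d$ end at $y$ and $x'$, and let $\mathcal E_1,\mathcal E_2\ge0$ be their quantities. Put
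$$g=\nabla\varphi(y),\qquad \Delta=\varphi^+(y)-\varphi^+(x'),\qquad e=x'^+-y^+.$$
The second copy starts at $y^+-ag$. Taking $w=y^+$ gives
$$\mathcal E-\mathcal E_1-\mathcal E_2=(r+a)\Big[\Delta+\tfrac{r-a}2\|g\|^2-\tfrac{3r+a}2\|g'\|^2\Big].$$
Add the inequalities (4) for the second copy with $z=y$ and $z=x'$, and use $\langle g,e\rangle\le-\Delta$ from (2). The result is
$$(r-a)\Delta+a^2\|g\|^2-r^2\|g'\|^2\ge0.$$
Since $2a^2=(r-a)^2$ and $2r^2=(r-a)(3r+a)$, the bracket is nonnegative. ∎

**Lemma 2.** In the setting of Lemma 1:

1. If $d\ge1$, then $\varphi(x')+\frac r2\|g'\|^2\le\varphi(x)$.
2. $\|g'\|^2\le(1+r^{-2})\|\nabla\varphi(x)\|^2$.
3. Every iterate $\hat x$ in the block satisfies $\varphi(\hat x)\le\varphi(x)+2r^2\|\nabla\varphi(x)\|^2$.

*Proof.* Item 1 follows from (3) with $z=x$, because $r-1\ge1$.

Suppose that $x=y^+-ag$ with $g=\nabla\varphi(y)$ and $a\in\mathbb R$. By (2), $\varphi^+(y)-\varphi^+(x')\le\|g\|\,\|x'^+-y^+\|$. Hence (4) with $z=y$ gives
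$$r^2\|g'\|^2\le(a^2+r^2)\|g\|^2,\qquad \varphi^+(x')\le\varphi^+(y)+\tfrac{a^2}2\|g\|^2.\tag{5}$$
The choice $y=x$, $a=-1$ proves item 2.

Every prefix of $H_d$ has the form
$$(H_{d_1},1+\rho^{d_1-1},H_{d_2},1+\rho^{d_2-1},\dots,H_{d_m}),\qquad d\ge d_1>\dots>d_m\ge0.$$
Let $A_i$ be $\rho^{2d_i}$ times the squared gradient norm at the end of $H_{d_i}$. By (5), $A_1\le2r^2\|\nabla\varphi(x)\|^2$ and $A_{i+1}\le2\rho^{-2}A_i\le A_i/2$. The second part of (5) then gives $\varphi(\hat x)\le\varphi(x)+\frac12\sum_iA_i\le\varphi(x)+A_1$. ∎

**Theorem 1.**

1. For every $n\ge1$ and $B\in[2,\infty]$, there is a schedule with constant $\mu_k$ and $s_kL_k\le B$ such that $E_n\le C\,V(n,B)^{-1/2}$.
2. There is a schedule with $0<s_k\le1/\alpha$ and $\mu_k\searrow0$ such that $E_k=\mathcal O(k^{-\gamma}\log k)$.

*Proof.* For fixed $\mu$, put $L_\mu=L+\alpha/\mu$, $\varphi=\widetilde F(\cdot,\mu)/L_\mu$, and $z_\mu=(x^*)^+$. Recall that $\|\nabla\varphi\|^2\le2(\varphi-\inf\varphi)$. Since $\varphi(x^*)-\inf\varphi\le\beta\mu/L_\mu$,
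$$\|z_\mu-x^*\|\le\mu\sqrt{2\beta/\alpha}.\tag{6}$$
Suppose that a succession of nonempty silver blocks, divided by $L_\mu$, leads from $x$ to $x'$ and has total stepsize $T$. Sum (3) with $z=x^*$, and use Lemma 2(1) and Definition 1(2). This gives
$$T\big(F(x')-F^*\big)+\tfrac12\|x'-z_\mu\|^2\le\tfrac12\|x-z_\mu\|^2+\beta\mu T.\tag{7}$$

*Item 1.* Put $V=V(n,B)$ and $\mu=V^{-1/2}$. Take the largest $d\ge1$ with $2^d-1\le n$ and $\rho^{d-1}\le B$. The entries of $H_d$ are at most $B$. Repeat $H_d/L_\mu$ as often as $n$ steps allow, and set the remaining stepsizes to zero.

By maximality, $2^d>n/2$ or $\rho^d>B$. Therefore $L_\mu T\ge\frac n4(2^d)^{p-1}\ge V/8$. Since $L_\mu\le(L+\alpha)V^{1/2}$, the claim follows from (6) and (7).

*Item 2.* The schedule consists of stages $D=1,2,\dots$. Stage $D$ uses $\mu=\rho^{-D}$. For $d=1,\dots,D$ in turn, it runs $\lceil\rho^d\rceil$ copies of $H_d/L_\mu$. It has $\Theta((2\rho)^D)$ steps, each at most $1/\alpha$, and total stepsize $\Theta(\rho^D)$.

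Let $x_D$ be the starting point of stage $D$, and put $r_D=\|x_D-z_{\rho^{-D}}\|$. By (6) and (7),
$$r_{D+1}\le\sqrt{r_D^2+C}+C\rho^{-D},$$
so $r_D=\mathcal O(\sqrt D)$. Applying (7) to the preceding stage gives, for $D\ge2$,
$$\Gamma_D:=F(x_D)-F^*+\beta\rho^{-D}=\mathcal O(D\rho^{-D}).$$

It remains to bound the iterates inside stage $D$. Put $\Gamma=\Gamma_D/L_\mu$, so that $\varphi(x_D)-\inf\varphi\le\Gamma$. At the start of every copy of $H_d$,
$$\rho^{2d}\|\nabla\varphi\|^2\le4\rho^2\Gamma.\tag{8}$$
For $d=1$, this follows from $\|\nabla\varphi\|^2\le2\Gamma$. For $d\ge2$, put $r=\rho^{d-1}$. The preceding $\lceil r\rceil$ blocks have order at least $d-1$. By Lemma 2(1), one of them ends with $\|\nabla\varphi\|^2\le2\Gamma/r^2$. By Lemma 2(2), the blocks after it multiply this bound by at most $(1+r^{-2})^r<2$. This proves (8).

Lemma 2(3) now gives $F(x^{(k)})-F^*\le(1+8\rho^2)\Gamma_D$ throughout stage $D$. In this stage $k=\Theta((2\rho)^D)$, and hence $\rho^{-D}=\Theta(k^{-\gamma})$. ∎

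### 4.2. Hard Smooth Functions with Bounded Objective Values

This subsection concerns ordinary gradient descent,
$$y^{(k)}=y^{(k-1)}-a_k\nabla\varphi(y^{(k-1)}),\qquad k=1,\dots,n,\tag{9}$$
with given stepsizes $a_k\ge0$. The argument has three parts:

- Each choice of long steps yields a hard function whose values are controlled at all iterates (Lemmas 3 and 4).
- For any weighting of the iterates, some choice makes the weighted mean of these values small (Lemma 5 and Proposition 1).
- The minimax theorem combines the choices into one function that is small at every iterate (Theorem 2).

Selecting long steps is an idea of Ma and Chen [12]. Chaining functions of two coordinates is due to Jung, Cho, and Yun; see [13, Section 2.2]. The circular arc and the backward construction in Lemma 3 are due to Ye and Liu [13, Lemma 3.1]. The chain used here differs in that each term stays exactly zero after it has been passed.

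Fix $\kappa\in(0,1/6]$, and put
$$A=\kappa^{-1}+\exp(2\kappa^{-2}),\qquad c_0=1+A/\kappa.$$

**Lemma 3.** There is a convex $1$-smooth function $\psi:\mathbb R^2\to[0,\infty)$ with the following properties.

1. $\psi(u,v)\le|u|+|v|$, and $\psi(u,v)=0$ if $u\le\min\{0,v/\kappa\}$.
2. For any finite sequence of nonnegative stepsizes with sum $S$, some gradient descent trajectory of $\psi$ with these stepsizes lies in $[1,1+S]\times[-A,0]$. It ends at a point $(1,v)$ with $v\ge-1/\kappa$, at which
$$\kappa/2\le\partial_u\psi\le\kappa,\qquad \partial_v\psi\le-(1-2\kappa).$$

*Proof.* Put
$$d=\frac{\kappa}{\sqrt{1+\kappa^2}},\qquad o=(0,d),\qquad \mathbf n(\tau)=\frac{(1,-\tau)}{\sqrt{1+\tau^2}},\qquad g(\tau)=o+\mathbf n(\tau).$$
Let $\mathcal K$ be the convex hull of $0$ and $\{g(\tau):\kappa\le\tau\le1/\kappa\}$. Define
$$\psi(z)=\max_{g\in\mathcal K}\{\langle g,z\rangle-\tfrac12\|g\|^2\}.$$
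Its gradient is the projection onto $\mathcal K$. Every $(g_1,g_2)\in\mathcal K$ lies in $[0,1]\times[-1,0]$ and satisfies $g_2\ge-g_1/\kappa$. This proves item 1.

The set $\mathcal K$ lies in the unit disc centered at $o$. Hence $\mathbf n(\tau)$ is an outer normal of $\mathcal K$ at $g(\tau)$. The point $g(\kappa)$ has second coordinate zero, so $(0,1)$ is another outer normal there.

Let the stepsizes be $a_1,\dots,a_j$, and put $S_i=a_{i+1}+\dots+a_j$. Start from $z_j=o+(1,-1/\kappa)$ and $\tau_j=1/\kappa$. The gradient at $z_j$ is $g(\tau_j)=(\kappa,\kappa-1)/\sqrt{1+\kappa^2}$, which satisfies the stated bounds.

Suppose that $z_i=o+u_i(1,-\sigma_i)$ with $1\le u_i\le1+S_i$ and $\sigma_i\le\tau_i$. Define
$$\sigma'=\sigma_i-da_i/u_i,\qquad\tau_{i-1}=\max\{\kappa,\sigma'\},\qquad z_{i-1}=z_i+a_ig(\tau_{i-1}).$$
Then
$$z_{i-1}-o=\Big(u_i\sqrt{1+\tau_{i-1}^2}+a_i\Big)\mathbf n(\tau_{i-1})+u_i(\tau_{i-1}-\sigma')\,(0,1).$$
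The first coefficient is at least $1$. The second is nonnegative and vanishes unless $\tau_{i-1}=\kappa$. Thus $\nabla\psi(z_{i-1})=g(\tau_{i-1})$, and the hypotheses on $z_i$ pass to $z_{i-1}$.

Since $a_i/u_i\ge\log\frac{1+S_{i-1}}{1+S_i}$, backward induction gives
$$\tau_i\le\max\{\kappa,\ \kappa^{-1}-d\log(1+S_i)\}.$$
Consequently, the step $a_i$ changes the second coordinate only if $S_{i-1}<\exp(2\kappa^{-2})$. It then increases that coordinate by at most $a_i$. The second coordinate therefore stays in $[-A,0]$. ∎

Fix an auxiliary number $a_{n+1}>0$. The *nodes* are $0$, $n+1$, and the indices $1\le k\le n$ with $a_k\ge c_0$. For nodes $i<j$, put
$$b_j=(1-3\kappa)a_j,\qquad\ell_{ij}=c_0+\sum_{i<k<j}a_k+\kappa a_j.$$
A *chain* is a sequence of nodes $0=k_0<k_1<\dots<k_{r+1}=n+1$. For a chain, write $\ell_i=\ell_{k_ik_{i+1}}$ and define
$$g_r=1,\qquad g_{i-1}=g_i\ell_i/b_{k_i}\quad(1\le i\le r).$$

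**Lemma 4.** For every chain, there are a convex $2$-smooth function $\varphi\ge0$ on $\mathbb R^{r+2}$ and points $y^{(0)},y^*$ such that $\varphi(y^*)=0$ and the iterates (9) satisfy
$$\|y^{(0)}-y^*\|=g_0\ell_0,\qquad\varphi(y^{(k)})\le g_i^2\ell_i\quad(k_i\le k<k_{i+1}),\qquad\varphi(y^{(n)})\ge\kappa a_{n+1}/2.$$
The last coordinate is nondecreasing along $y^*,y^{(0)},\dots,y^{(n)}$. The last coordinate of $\nabla\varphi(y^{(n)})$ is $-1/2$.

*Proof.* For $i<r$, put $\psi_i=\psi$. Take the trajectory of Lemma 3 for the stepsizes $a_k$, $k_i<k<k_{i+1}$, and call its initial point $(u_i,v_i)$.

For $i=r$, use the convex $1$-smooth function
$$\psi_r(u,v)=\max_{0\le s\le1/2}\{s(u-v)-s^2\}$$
and the initial point $(u_r,v_r)=(\ell_r,0)$. This function vanishes for $u\le v$ and equals $(u-v)/2-1/4$ for $u-v\ge1$. Along its trajectory, $u-v$ decreases from $\ell_r$ to $c_0+\kappa a_{n+1}$, $v$ increases, and $u$ stays positive.

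Put $A_0=g_0\ell_0$. For $i\ge1$, extend trajectory $i-1$ by the step $a_{k_i}$, and let $A_i$ be $g_{i-1}$ times the resulting second coordinate. Since $a_{k_i}\ge c_0\ge\kappa^{-2}$,
$$A_i\ge g_{i-1}\big((1-2\kappa)a_{k_i}-1/\kappa\big)\ge g_{i-1}b_{k_i}=g_i\ell_i.$$
The shifts $o_i=A_i/g_i-u_i$ therefore satisfy
$$o_i\ge A/\kappa+\kappa a_{k_{i+1}}\quad(i<r),\qquad o_r\ge0.\tag{10}$$
In coordinates $\xi_0,\dots,\xi_{r+1}$, define
$$\varphi(\xi)=\sum_{i=0}^rg_i^2\,\psi_i\Big(\frac{\xi_i}{g_i}-o_i,\ \frac{\xi_{i+1}}{g_i}\Big),\qquad y^{(0)}=(A_0,g_0v_0,\dots,g_rv_r).$$
The terms with even $i$ involve disjoint coordinates, as do those with odd $i$. Hence $\varphi$ is $2$-smooth.

By Lemma 3(1) and (10), term $j$ vanishes, together with its gradient, in each of two situations:

- (i) $\xi_j\le0$ and $\xi_{j+1}$ has its initial value;
- (ii) the first argument of the term is nonpositive and $\xi_{j+1}\ge0$.

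Induction on $k$ now shows that, for $k_i\le k<k_{i+1}$, only term $i$ is nonzero and its argument follows trajectory $i$. Indeed, during this period $\xi_j\le0$ for $i<j\le r$, so (i) applies to all later terms. If $i<r$, the step $a_{k_{i+1}}\ge2/\kappa$ then moves $\xi_{i+1}$ to $A_{i+1}$, which starts trajectory $i+1$. The same step moves the first argument of term $i$ into $[-\kappa a_{k_{i+1}},0]$, where it remains. By (10), $\xi_i\ge0$ at all times from $k_i$ on. Thus (ii) applies to every term that has been passed.

Let $y^*$ be $y^{(0)}$ with $\xi_0$ replaced by $0$. Situation (i) applies to all terms at $y^*$. The remaining assertions follow from the planar trajectories. ∎

The exponent $p$ enters through the next lemma. Its scalar inequality with equal exponents is known from the analysis of silver blocks [9, 10]. A binary splitting of extremal configurations is also used in [13]. The case of unequal exponents is needed here to control the objective values.

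**Lemma 5.** Let $0=Z_0<\dots<Z_N=1$. Suppose that $\xi_1,\dots,\xi_N$ and $\zeta_0,\dots,\zeta_{N-1}$ are nonnegative and satisfy
$$\xi_N=\zeta_0=1,\qquad\xi_j\zeta_i\le Z_j-Z_i\quad(i<j).$$
Let $\vartheta\in[0,1]$, $P=(1-\vartheta)p+\vartheta$, $Q=P+\vartheta$, and $\varepsilon\ge0$. Then
$$\sum_{0<j<N}\xi_j^{P+\varepsilon}\zeta_j^{Q+\varepsilon}\le4^{-\varepsilon}.$$

*Proof.* Since $\xi_j\zeta_j\le Z_j(1-Z_j)\le1/4$, it suffices to treat $\varepsilon=0$.

The first step is the scalar inequality
$$(1+t^P)\big(1+(1-t)^Q\big)\le2\qquad(0<t<1).\tag{11}$$
The logarithm of the left side is convex in $(P,Q)$, so only $(P,Q)=(1,2)$ and $(p,p)$ need checking. In the first case, the left side is $1+t+(1-t)(1-t^2)\le2$. In the second, it is symmetric about $1/2$ and equals $2$ at $t=0$ and $t=1/2$. Its derivative has the sign of
$$(1-t)^{1-p}-t^{1-p}+1-2t.$$
This function is concave on $(0,1/2]$ and vanishes at $1/2$. Hence the left side of (11) first decreases and then increases on $[0,1/2]$, which proves (11).

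Next, maximize the sum over the compact feasible set. At a maximizer all variables are positive, since otherwise the zero variables could be increased slightly. Call $(i,j)$ *tight* if $\xi_j\zeta_i=Z_j-Z_i$, and choose a maximizer with the most tight pairs. Join $\zeta_i$ to $\xi_j$ whenever $(i,j)$ is tight.

This graph on $2N$ vertices is connected. Otherwise, take a component that does not contain the adjacent vertices $\zeta_0$ and $\xi_N$. Multiply its $\xi$-variables by $e^s$ and its $\zeta$-variables by $e^{-s}$. The objective is a sum of exponentials in $s$ with positive coefficients and has a local maximum at $0$. It is therefore constant. Varying $s$ until a new pair becomes tight contradicts the choice of the maximizer. Hence there are at least $2N-1$ tight pairs.

Tight pairs do not cross. If $(i,j)$ and $(i',j')$ were tight with $i<i'<j<j'$, then
$$(Z_j-Z_i)(Z_{j'}-Z_{i'})=(\xi_{j'}\zeta_i)(\xi_j\zeta_{i'})\le(Z_{j'}-Z_i)(Z_j-Z_{i'}),$$
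which is false. The sets $\{i+1,\dots,j\}$ of the tight pairs are thus pairwise nested or disjoint. Such a family of nonempty subsets of an $N$-element set has at most $2N-1$ members. Equality forces it to be a binary tree whose leaves are all the singletons.

Let $(i,j)$ have children $(i,l)$ and $(l,j)$, and put $t=(Z_l-Z_i)/(Z_j-Z_i)$. Tightness gives $\xi_l=t\xi_j$ and $\zeta_l=(1-t)\zeta_i$. By (11),
$$\xi_l^P\zeta_l^Q\le\xi_j^P\zeta_i^Q-\xi_l^P\zeta_i^Q-\xi_j^P\zeta_l^Q.$$
Summing over the tree bounds the objective by $\xi_N^P\zeta_0^Q=1$. ∎

**Proposition 1.** For every $\varepsilon\in(0,1)$, there are $\kappa\in(0,1/6]$ and $C_1>0$ with the following property. Let $n\ge1$, $1\le B<\infty$, and $a_1,\dots,a_n\in[0,B]$. Set $a_{n+1}=W:=n^\varepsilon V(n,B)$. For every probability vector $(\lambda_0,\dots,\lambda_n)$, some chain satisfies
$$\frac{(g_0\ell_0)^2}{W}+\sum_{i=0}^rg_i^2\ell_i\sum_{k_i\le k<k_{i+1}}\lambda_k\le C_1n^\varepsilon W.\tag{12}$$

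*Proof.* **Step 1: Constants.** Put $q=p+\varepsilon<3$. Choose $\eta\in(0,1/10)$ such that
$$2\eta+\frac{(1+\eta)^{12}4^{-\varepsilon}+\eta}{1-3\eta}\le1-\eta.\tag{13}$$
The function
$$N(\tau)=\big(1+(16/\tau)^{1/(1+\varepsilon)}\big)\log_2(16/\tau)$$
is integrable on $(0,1]$. Choose $\tau_0\in(0,1)$ with $\int_0^{\tau_0}N(\tau)\,d\tau\le\eta$, and put $\eta'=\eta/(N(\tau_0)+1)$. Choose $K>1$ such that
$$\exp\frac{\big(5\log(1/\eta')+2\log(8/\tau_0)\big)^2}{4\log K}\le1+\eta.\tag{14}$$
Finally, set
$$\delta=\frac{\eta'^3}{16\sqrt K},\qquad\kappa=\delta^2,\qquad C_0=\max\{c_0/\eta,\ 2/\tau_0\}.$$
All these constants depend only on $\varepsilon$.

For real $m\ge0$, let $U(m)=C_0m^\varepsilon V(m,B)$. This is an increasing bijection of $[0,\infty)$, and
$$s^{1+\varepsilon}U(m)\le U(sm)\le s^qU(m)\qquad(s\ge1).\tag{15}$$
For $X,Y>0$, define a smoothed maximum by
$$\Phi(X,Y)=\max_{0\le\theta\le1}K^{\theta(1-\theta)}X^\theta Y^{1-\theta}.$$
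It is nondecreasing, positively homogeneous, and lies between $\max\{X,Y\}$ and $K\max\{X,Y\}$. It equals $Y$ when $X\le Y/K$. The logarithm of the maximand is a quadratic in $\theta$ with leading coefficient $-\log K$. Hence, if $\theta$ is the maximizer at $(X,Y)$,
$$\frac{\Phi(sX,s'Y)}{\Phi(X,Y)}\le s^\theta s'^{\,1-\theta}\exp\frac{\log^2(s/s')}{4\log K}\qquad(s,s'>0).\tag{16}$$
This property allows one value of $\theta$ to be used for all the intervals in Step 5.

**Step 2: Reduction to an inequality for intervals.** For nodes $i<j$, put $m_{ij}=\sum_{i\le k<j}(1+n\lambda_k)$. Define recursively over the nodes
$$\pi_0=n/W,\qquad\omega_j=\min_{i<j}\{\pi_i\ell_{ij}^2+m_{ij}\ell_{ij}\},\qquad\pi_j=\omega_j/b_j^2.$$
Following the minimizers backward from $n+1$ produces a chain with
$$\omega_{n+1}=\pi_0(g_0\ell_0)^2+\sum_im_{k_ik_{i+1}}g_i^2\ell_i.$$
For this chain, the left side of (12) is at most $\omega_{n+1}/n$.

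Define $w_j$ by $U(w_j)=\delta a_j$, and put $W_{ij}=U(m_{ij}+w_j)$. It will be shown that
$$\omega_j\le\Phi\big(\pi_iW_{ij}^2,\ \delta^{-1}m_{ij}^{1+\varepsilon}W_{ij}\big)\qquad\text{for all nodes }i<j.\tag{17}$$
This suffices. Indeed, $m_{0,n+1}\le3n$ and $w_{n+1}\le n$, so $W_{0,n+1}\le64C_0W$. Thus (17) gives $\omega_{n+1}\le C_1n^{1+\varepsilon}W$.

**Step 3: A shortest counterexample.** Suppose that (17) fails for $(I,J)$, with $J-I$ minimal. Put
$$m=m_{IJ},\qquad M=m+w_J,\qquad \overline W=U(M),\qquad Y=\delta^{-1}m^{1+\varepsilon}\overline W,$$
$$\bar\pi=\max\{\pi_I,\ Y/(K\overline W^2)\},\qquad X=\bar\pi\overline W^2,\qquad\bar\omega=\Phi(X,Y),\qquad D=\sqrt{\bar\omega/\bar\pi}.$$
Replacing $\pi_I$ by $\bar\pi$ does not change the right side of (17), so $\bar\omega<\omega_J$. Also $X\le\bar\omega\le\Phi(X,KX)=KX$, and hence
$$\overline W\le D\le\sqrt K\,\overline W.$$
Now $\bar\omega<\bar\pi\ell_{IJ}^2+m\ell_{IJ}$ and $\bar\omega\ge Y\ge m\overline W/\delta$. These give $1<(\ell_{IJ}/D)^2+\eta\,\ell_{IJ}/D$, so
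$$\ell_{IJ}/D>1-\eta.\tag{18}$$

Call a node $j$ *inner* if $I<j<J$. For inner nodes, put
$$u_j=\sqrt{\omega_j/\bar\omega},\qquad v_j=\sqrt{\bar\pi/\pi_j},\qquad\text{so that}\qquad u_jv_j=b_j/D.$$
Set $u_J=v_I=1$, $z_{ij}=m_{ij}/m$, and $r_{ij}=W_{ij}/\overline W$. For nodes $I\le i<j\le J$ with $(i,j)\ne(I,J)$, minimality gives
$$u_j^2\,\Phi(X,Y)\le\Phi\big(r_{ij}^2v_i^{-2}X,\ z_{ij}^{1+\varepsilon}r_{ij}Y\big).\tag{19}$$
By monotonicity and homogeneity of $\Phi$,
$$u_jv_i\le r_{ij}\qquad\text{or}\qquad u_j^2\le z_{ij}^{1+\varepsilon}r_{ij}.\tag{20}$$
For inner $i$, both $z_{iJ}$ and $r_{iJ}$ are less than $1$. Hence (20) with $j=J$ gives $v_i\le1$.

For inner $j$,
$$U(w_j)=\delta a_j\le2\delta\sqrt K\,\overline W\,u_jv_j.$$
By (15), $W_{ij}\le8\max\{U(m_{ij}),U(w_j)\}$. Consequently,
$$r_{ij}\le\max\{8z_{ij}^{1+\varepsilon},\ u_jv_j/2\}.\tag{21}$$
With $i=I$, (20) and (21) give $u_j\le\max\{8,u_j/2\}$, so $u_j\le8$. It follows that $U(w_j)\le\eta'^3U(M)$. In summary, using (15) once more, every inner node satisfies
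$$u_j\le8,\qquad v_j\le1,\qquad w_j\le\eta'M.\tag{22}$$

**Step 4: Small nodes.** Fix $\tau\in(0,1]$, and list the inner nodes with $u_jv_j\ge\tau$. They satisfy $u_j\ge\tau$ and $\tau/8\le v_j\le1$.

Let $i<j$ be consecutive in the list, and suppose that $z_{ij}^{1+\varepsilon}\le\tau/16$. By (21), $r_{ij}\le u_jv_j/2$. The second alternative in (20) would give $u_j^2\le u_j^2/32$. The first alternative therefore holds, and $v_i\le v_j/2$.

A run of such consecutive pairs contains at most $\log_2(16/\tau)$ nodes. The numbers $z_{ij}$ of all consecutive pairs sum to at most $1$, so there are at most $(16/\tau)^{1/(1+\varepsilon)}$ other pairs. The list thus has at most $N(\tau)$ members, and
$$\sum_{j\text{ inner},\ u_jv_j<\tau_0}u_jv_j\le\int_0^{\tau_0}N(\tau)\,d\tau\le\eta.\tag{23}$$

**Step 5: Large nodes.** Call an inner node *large* if $u_jv_j\ge\tau_0$. The claim is that
$$\sum_{j\text{ large}}u_jv_j\le(1+\eta)^{12}4^{-\varepsilon}.\tag{24}$$
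If $M\ge B^{1/p}$, then $D\ge C_0B$ and $u_jv_j\le1/C_0<\tau_0$, so no node is large. Assume therefore that $M<B^{1/p}$. Then $\overline W=C_0M^q$ and $r_{ij}\le((m_{ij}+w_j)/M)^q$.

List $I$, the large nodes, and $J$. For listed $i<j$, let $d_{ij}\le N(\tau_0)+1$ be the difference of their positions in the list. Put
$$z'_{ij}=z_{ij}+\eta'd_{ij},\qquad z''_{ij}=\frac{m_{ij}+w_J\mathbf 1_{\{j=J\}}}{M}+\eta'd_{ij}.$$
Both quantities are additive over adjacent intervals and lie in $[\eta',1+\eta]$. Moreover, $z_{ij}\le z'_{ij}$, and (22) gives $r_{ij}\le(z''_{ij})^q$.

Insert these bounds in (19) and apply (16). Since $v_i\in[\tau_0/8,1]$, the exponential factor is bounded by (14). Let $\theta$ be the maximizer at $(X,Y)$, and put $\vartheta=(1-\theta)/2$. For listed pairs other than $(I,J)$, the result is
$$u_jv_i^\theta\le(1+\eta)\,(z''_{ij})^{q(1-\vartheta)}(z'_{ij})^{(1+\varepsilon)\vartheta}.$$

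The two exponents on the right sum to $P'=(1-\vartheta)p+\vartheta+\varepsilon$. Put $Q'=P'+\vartheta$. Then $1\le P'\le Q'\le3$ and $\theta Q'\le P'$, so $v_i^{1/Q'}\le v_i^{\theta/P'}$.

Take $P'$-th roots, and bound the weighted geometric mean of $z''_{ij}$ and $z'_{ij}$ by the corresponding arithmetic mean. That mean is positive and additive, with total at most $1+\eta$. Normalizing it gives strictly increasing numbers $Z_i$, with $Z_I=0$ and $Z_J=1$, such that
$$u_j^{1/P'}v_i^{1/Q'}\le(1+\eta)^2(Z_j-Z_i).$$
Lemma 5 applies with $\xi_J=\zeta_I=1$ and, at the large nodes,
$$\xi_j=(1+\eta)^{-2}u_j^{1/P'},\qquad\zeta_j=(1+\eta)^{-2}v_j^{1/Q'}.$$
Since $2(P'+Q')\le12$, it yields (24).

**Step 6: Contradiction.** Stepsizes at indices other than nodes are smaller than $c_0$, and $J-I\le m$. Therefore
$$\ell_{IJ}\le c_0m+\kappa a_J+\frac{D}{1-3\kappa}\sum_{j\text{ inner}}u_jv_j.$$
Here $c_0m\le\eta D$ because $D\ge U(m)\ge C_0m$. Also $\kappa a_J=\delta U(w_J)\le\eta D$. By (13), (23), and (24), $\ell_{IJ}/D\le1-\eta$. This contradicts (18) and proves (17). ∎

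**Theorem 2.** For every $\varepsilon>0$, there is $c>0$ with the following property. Let $n\ge1$, $1\le B<\infty$, $a_1,\dots,a_n\in[0,B]$, and $V=V(n,B)$. There are a convex $2$-smooth function $\varphi\ge0$ on a Euclidean space, points $y^{(0)},y^*$ with $\varphi(y^*)=0$, and a unit vector $e$ such that the iterates (9) satisfy:

1. $\|y^{(0)}-y^*\|^2\le V$, and $\varphi(y^{(k)})\le1$ for all $0\le k\le n$;
2. $\varphi(y^{(n)})\ge cn^{-\varepsilon}$;
3. $\langle e,y-y^{(n)}\rangle\le0$ for $y\in\{y^*,y^{(0)},\dots,y^{(n)}\}$, and $-\langle e,\nabla\varphi(y^{(n)})\rangle\ge cn^{-\varepsilon}V^{-1/2}$.

*Proof.* Assume $\varepsilon<1$, and take $\kappa,C_1,W$ from Proposition 1. For each of the finitely many chains $T$, Lemma 4 gives $\varphi_T$, $y_T^{(k)}$, and $y_T^*$. Consider the matrix
$$\mathsf A_{T,k}=\|y_T^{(0)}-y_T^*\|^2/W+\varphi_T(y_T^{(k)}).$$
By Proposition 1, every convex combination of its columns has an entry at most $C_1n^\varepsilon W$. Von Neumann's minimax theorem gives a probability vector $(\varpi_T)$ with
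$$\sum_T\varpi_T\mathsf A_{T,k}\le C_1n^\varepsilon W\qquad(0\le k\le n).$$

Discard the chains with $\varpi_T=0$. Put $\Lambda=C_1n^{3\varepsilon}V$ and $\sigma_T=\sqrt{\varpi_T/\Lambda}$. On the orthogonal sum of the spaces, define
$$\varphi(y)=\sum_T\sigma_T^2\varphi_T(y_T/\sigma_T),\qquad y^{(0)}=(\sigma_Ty_T^{(0)})_T,\qquad y^*=(\sigma_Ty_T^*)_T.$$
This function is convex and $2$-smooth, and its iterates are $(\sigma_Ty_T^{(k)})_T$. Hence
$$\|y^{(0)}-y^*\|^2\le\frac{C_1n^\varepsilon W^2}{\Lambda}=V,\qquad\varphi(y^{(k)})\le\frac{C_1n^\varepsilon W}{\Lambda}\le1,\qquad\varphi(y^{(n)})\ge\frac{\kappa W}{2\Lambda}=\frac{\kappa n^{-2\varepsilon}}{2C_1}.$$

Let $e_T$ be the last coordinate vector in the space of $T$, and put $e=(\sqrt{\varpi_T}\,e_T)_T$. Lemma 4 gives the first part of item 3, together with $-\langle e,\nabla\varphi(y^{(n)})\rangle=1/(2\sqrt\Lambda)$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

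### 4.3. Lower Bounds

The following lemma shows why bounded objective values are useful. On a low sublevel set, every smoothing parameter can be made to act as a mere factor of the stepsize.

**Lemma 6.** Let $\nu>0$, and let $\hat\varphi\ge0$ be convex and $(\alpha/\nu)$-smooth. Put $\chi_\nu(\mu)=(1-\mu/\nu)_+^2$. There are a convex function $h\ge0$ and a Lipschitz continuous smooth approximation $\widetilde h$ with parameters $(\alpha,\beta)$ such that, whenever $\hat\varphi(x)\le\beta\nu/5$,
$$h(x)=\hat\varphi(x),\qquad\nabla_x\widetilde h(x,\mu)=\chi_\nu(\mu)\nabla\hat\varphi(x)\quad\text{for all }\mu>0.$$

*Proof.* Put $G=\sqrt{2\alpha\beta/5}$ and
$$h(x)=\inf_z\{\hat\varphi(z)+G\|x-z\|\}.$$
This function is convex and $G$-Lipschitz continuous, and $0\le h\le\hat\varphi$. Its conjugate is $\hat\varphi^*$ plus the indicator of a ball. The conjugate is thus $(\nu/\alpha)$-strongly convex, so $h$ is $(\alpha/\nu)$-smooth.

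If $\hat\varphi(x)\le\beta\nu/5$, then $\|\nabla\hat\varphi(x)\|^2\le2(\alpha/\nu)\hat\varphi(x)\le G^2$. At such a point, $h$ and $\hat\varphi$ have the same value and gradient.

Let $g=(h-\beta\nu/5)_+$, let $g_\mu$ be its envelope from Example 1, and define
$$\widetilde h(x,\mu)=\chi_\nu(\mu)h(x)+(1-\chi_\nu(\mu))g_\mu(x).$$
This function is convex and $(\alpha/\mu)$-smooth in $x$, because $\chi_\nu(\mu)=0$ for $\mu\ge\nu$.

Example 1 gives $0\le h-g_\mu\le\beta(\nu+\mu)/5$ and $-\beta/5\le\nabla_\mu g_\mu\le0$. Furthermore, $-2/\nu\le\chi_\nu'\le0$, and $\chi_\nu'$ vanishes for $\mu\ge\nu$. Therefore
$$\nabla_\mu\widetilde h=\chi_\nu'\,(h-g_\mu)+(1-\chi_\nu)\nabla_\mu g_\mu\in[-\beta,0].$$
Since $\widetilde h\to h$ as $\mu\to0$, integration gives Definition 1(2). Finally, $\nabla_xg_\mu$ vanishes on the stated sublevel set. ∎

**Theorem 3.** Let $\varepsilon>0$. There is $c>0$ such that every schedule satisfies the following.

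1. If $n\ge1$, $B\in[1,\infty]$, and $s_kL_k\le B$ for all $k<n$, then
$$E_n\ge c\,n^{-\varepsilon}V(n,B)^{-1/2}.$$
In particular, $E_n\ge cn^{-p/2-\varepsilon}$ for every schedule and every $n\ge1$.
2. $\displaystyle\limsup_{n\to\infty}n^{\gamma+\varepsilon}E_n=\infty$.

*Proof.* Put $\alpha'=\alpha/2$ and $\beta'=\beta/2$. Fix $n\ge1$ and $\nu>0$, and set
$$\hat s_k=\chi_\nu(\mu_k)s_k,\qquad a_{k+1}=\frac{\alpha'\hat s_k}{2\nu}.$$
Let $B'\ge1$ be a finite upper bound of $a_1,\dots,a_n$, and put $V=V(n,B')$. Take $\varphi$ from Theorem 2, and define
$$r^2=\min\Big\{\frac{R^2}V,\ \frac{2\beta'\nu^2}{5\alpha'}\Big\},\qquad\hat\varphi(x)=\frac{\alpha'r^2}{2\nu}\varphi(x/r).$$
The function $\hat\varphi$ is $(\alpha'/\nu)$-smooth, and $\hat\varphi(ry^{(k)})\le\beta'\nu/5$ for $k\le n$.

Apply Lemma 6 with parameters $(\alpha',\beta')$. Take $f=0$, $x^{(0)}=ry^{(0)}$, and $x^*=ry^*$. This problem satisfies the assumptions of Section 3, and induction gives $x^{(k)}=ry^{(k)}$ for $k\le n$. By Theorem 2(2),
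$$E_n\ge cn^{-\varepsilon}\min\{(\nu V)^{-1},\ \nu\}.\tag{25}$$

A second problem is obtained by adding
$$\sqrt{2\alpha'\beta'}\,\big(\langle e,x-x^{(n)}\rangle\big)_+$$
to $h$. By Example 1, this term has an approximation with parameters $(\alpha',\beta')$, so the sum has one with parameters $(\alpha,\beta)$. By Theorem 2(3), the new term, its approximation, and the gradient of the approximation vanish at $x^*,x^{(0)},\dots,x^{(n)}$. The optimal value and the iterates up to $x^{(n+1)}$ are therefore unchanged. Evaluating the new term at $x^{(n+1)}$ gives
$$E_{n+1}\ge cn^{-\varepsilon}\,\hat s_n\min\{(\nu V)^{-1},\ V^{-1/2}\}.\tag{26}$$

*Item 1.* Take $\nu=V(n,B)^{-1/2}$. If $a_{k+1}\ne0$, then $\mu_k<\nu$, and so $a_{k+1}\le s_kL_k\le B$. For finite $B$, take $B'=B$. For $B=\infty$, take any admissible $B'\ge n^p$. In both cases (25) proves the claim.

*Item 2.* The argument examines record stepsizes, an idea of Tsai, Fatkhullin, Zhang, and He (see [13, Section 2.3]). Here the stepsizes are first discounted by their smoothing parameters. Put
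$$\nu_k=(k+1)^{-\gamma},\qquad\sigma_k=\chi_{\nu_k}(\mu_k)s_k,\qquad\bar\sigma_n=\max\{1,\sigma_0,\dots,\sigma_n\}.$$
For each $n$, choose $\nu=\nu_n$. Then $\hat s_k\le\sigma_k$ for $k\le n$, with equality at $k=n$. One may take $B'=\max\{1,\alpha\}\bar\sigma_n/\nu$. Since $n\le\nu^{-1-1/p}$,
$$V\le nB'^{\,1-1/p}\le C\bar\sigma_n\nu^{-2}.$$

If $(\sigma_k)$ is bounded, (25) gives $E_n\ge cn^{-\varepsilon}\nu_n/\sup_k\bar\sigma_k$ for all $n$. Otherwise, $\sigma_n=\bar\sigma_n$ for infinitely many $n$, and (26) gives $E_{n+1}\ge cn^{-\varepsilon}\nu_n$ at these indices. Using these bounds with $\varepsilon/2$ in place of $\varepsilon$ proves the claim. ∎

**Remark 1.** The hard problem, its approximation, and its dimension depend on the schedule and on $n$. Theorem 3 limits guarantees that hold uniformly under Definition 1, as those of [6] do. It does not exclude faster rates in a fixed dimension or for a particular smoothing formula.

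## 5. Comparison of Continuous- and Discrete-Time Rates

### 5.1. Timeline of the Long-Step Schedule

For non-increasing $\mu(t)$, Theorem 2 of [6] bounds the flow by
$$F(x(t))-F^*\le\frac{R^2/2+\beta\int_{t_0}^t\mu(\tau)\,d\tau}{t-t_0}.$$
The best power schedule in [6], $\mu_k=\mu_0(k+1)^{-1/2}$, has $t_k-t_0=\Theta(k^{1/2})$. It corresponds to $\mu(t)=\Theta(1/t)$, for which this bound is $\mathcal O(\log t/t)$.

In stage $D\ge2$ of the schedule in Theorem 1(2), $\mu_k=\rho^{-D}$ and $t_k-t_0=\Theta(\rho^D)$. This schedule therefore also corresponds to $\mu(t)=\Theta(1/t)$, and its error bound is again $\mathcal O(\log t_k/t_k)$.

The gain lies in the cost of reaching time $t$. It is $\Theta(t^{1+1/p})$ gradient evaluations, with $1+1/p=1.786\ldots$, instead of $\Theta(t^2)$. The improvement thus comes from coarser steps, which is compatible with the observation in [6] on more accurate integration. The comparison concerns error bounds and does not assert that the two trajectories stay close.

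### 5.2. Optimal Exponents

Theorems 1 and 3, together with [6, Corollary 3] for the first row, give the following optimal exponents.

| Stepsizes | Number $n$ of iterations | Optimal exponent |
|---|---|---|
| $s_kL_k$ bounded by a constant $B\ge1$ | known or unknown | $1/2$ |
| any $s_k\ge0$ | unknown | $p/(1+p)=0.5597\ldots$ |
| $s_kL_k\le2n^b$, with $0\le b\le p$ | known | $\frac12+\frac b2\big(1-\frac1p\big)$ |
| any $s_k\ge0$ | known | $p/2=0.6357\ldots$ |

Each upper bound uses non-increasing smoothing parameters, whereas each lower bound allows arbitrary ones. Non-monotone smoothing therefore improves none of these exponents.

## 6. Concluding Remarks

This paper determined the worst-case exponents of the forward Euler scheme for the smoothing gradient flow, over all predetermined nonnegative stepsizes and all smoothing parameters, for convex problems of unrestricted dimension. The exponent $1/2$ in [6] can be raised to $p/(1+p)$ by a single schedule, and to $p/2$ when the number of iterations is known. It cannot be raised further, so no such schedule reaches the exponent $1$ of the methods with momentum.

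The upper and lower bounds differ by subpolynomial factors, which are not determined here. Strongly convex rates and adaptive, random, or negative stepsizes are also outside the present results.
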